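# The Conditional Rate Function: An Exact Law of Over-Parameterization for Interpolators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of robustness and PAC-Chernoff bounds show that interpolating with a well-behaved model can require many parameters. This paper determines how many. Take any family of admissible models, any non-negative integrable loss and any data distribution, and consider the smallest subclass that interpolates $n$ random examples. We prove that its log-size per example converges to a quantity defined by a conditional version of the Cramér rate function. For bounded losses we give a finite-sample version with the same leading constant. It identifies model size per example with the information that a learner must leak about a single example. As a first application, we compute the exact trade-off between size, training loss and test loss, which peaks at the interpolation threshold and then descends. As a second, we show that exact invariance costs no extra size, and that composed data augmentations on a group are free precisely when the group is amenable.

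## 1. Introduction

Fitting $n$ random labels takes about $n$ bits. Fitting them with a model that is also smooth, invariant or accurate may take many more, and this is a leading explanation for the size of modern networks. Bubeck and Sellke (2023) proved such a statement for Lipschitz models on isoperimetric data. They asked for which notions of smoothness a trade-off with size exists.

Masegosa and Ortega (2025) proposed a general approach through the rate function $\mathcal I_\theta$ of the loss. Consider a class with $p$ parameters, each taking $k$ values, and with optimal expected loss $L^\star$. Their PAC-Chernoff bound implies that, with probability $1-\delta$, every model with training loss at most $\epsilon<L^\star$ satisfies

$$p\ln k\ \ge\ n\,\mathcal I_\theta(L^\star-\epsilon)+\ln\delta. \tag{1}$$

From (1) they argue that invariant architectures and data augmentation call for over-parameterization. They leave open why interpolators become smoother and more accurate as they grow.

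Inequality (1) is only a necessary condition, and it can be far from sufficient. With random binary labels and the 0-1 loss, all classifiers have the same rate function. The bound then cannot distinguish a family that interpolates with $n$ bits from one that never interpolates.

### 1.1 Our Contribution

We show that the rate function becomes exact once it is conditioned on a finite partition $\mathcal P$ of the sample space. Let $\Theta$ be any family of models. Theorem 4.1 states that the smallest subclass of $\Theta$ that interpolates $n$ examples from $\nu$ has

$$\frac{p\ln k}{n}\ \longrightarrow\ \sup_{\mathcal P}\ \inf_{\theta\in\Theta}\ \sum_{C\in\mathcal P}\nu(C)\ln\frac1{\nu(\ell_\theta=0\mid C)}. \tag{2}$$

The same theorem covers approximate interpolation. Its main content is the upper bound: if no conditional Chernoff bound rules out a size per example, an interpolating subclass of essentially that size exists. The family $\Theta$ needs no geometric structure, so it can encode any notion of smoothness.

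Theorem 4.2 is a finite-sample counterpart for bounded losses. Section 5 derives an architecture-free second descent. Section 6 shows when invariance and augmentation increase the required size, and when they do not. All proofs are in Appendix A.

## 2. Preliminaries

Examples $z=(x,y)$ lie in a standard Borel space $\mathcal Z$ with distribution $\nu$, and $D\sim\nu^n$ is the training set. Each model $\theta$ in a non-empty family $\Theta$ has a measurable loss $\ell_\theta$, an expected loss $L(\theta)$ and an empirical loss $\hat L(D,\theta)$. The family may be uncountable. For example, it may consist of all networks with a given input-gradient norm, or all classifiers with a given test error.

**Assumption 1.** For every $\theta\in\Theta$, $\ell_\theta\ge0$ and $L(\theta)<\infty$.

**Definition 1 (Interpolation size).** For $\epsilon\ge0$ and $\delta\in(0,1)$, let $S(n,\epsilon,\delta)$ be the least value of $\ln|\Theta_0|$ over finite $\Theta_0\subseteq\Theta$ such that

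$$\mathbb P_{D\sim\nu^n}\Big(\min_{\theta\in\Theta_0}\hat L(D,\theta)\le\epsilon\Big)\ge1-\delta .$$

It is infinite if there is no such subclass.

Any architecture with $k^p$ models that contains an admissible $\epsilon$-interpolator with probability $1-\delta$ has $p\ln k\ge S$. Conversely, $\lceil S/\ln k\rceil$ parameters suffice to index an optimal subclass.

We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its binary version and $H$ for binary entropy, all in nats. For every event $E$, data processing gives

$$\mathrm{KL}(P\|Q)\ \ge\ P(E)\ln\frac1{Q(E)}-\ln2. \tag{3}$$

## 3. The Conditional Rate Function

Partitions are finite and measurable, and null cells are ignored.

**Definition 2.** For a model $\theta$ and a partition $\mathcal P$ of $\mathcal Z$, the *conditional rate function* is

$$\mathcal R_\theta(\epsilon\mid\mathcal P)=\sup_{\lambda\ge0}\{-\lambda\epsilon-\psi(\lambda)\},\qquad \psi(\lambda)=\sum_{C\in\mathcal P}\nu(C)\ln\mathbb E_\nu\big[e^{-\lambda\ell_\theta}\mid C\big].$$

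The *interpolation rate* of $\Theta$ is

$$\mathcal R(\epsilon)=\sup_{\mathcal P}\ \inf_{\theta\in\Theta}\ \mathcal R_\theta(\epsilon\mid\mathcal P)\ \in[0,\infty].$$

For the trivial partition and $\epsilon\le L(\theta)$, we recover the rate function $\mathcal I_\theta(L(\theta)-\epsilon)$ of Masegosa and Ortega. The value $\mathcal R(0)$ is the right side of (2).

Say that a distribution $q$ *matches* $\nu$ on $\mathcal P$ if $q(C)=\nu(C)$ for every cell $C$.

**Proposition 3.1.** *With $\min\emptyset=\infty$,*

$$\mathcal R_\theta(\epsilon\mid\mathcal P)=\min\{\mathrm{KL}(q\|\nu):\ \mathbb E_q\ell_\theta\le\epsilon,\ q\text{ matches }\nu\text{ on }\mathcal P\}.$$

The ordinary rate function counts every way in which a model can obtain a small training loss, including datasets with atypical cell frequencies. Those datasets are rare, and adding models does not make them less rare. Conditioning discards them.

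For example, take uniformly random binary labels and a classifier that outputs $+1$ with probability $t$. Its ordinary rate at zero training error is $\ln2$. Conditioned on the label, its rate is $\frac12\ln\frac1{t(1-t)}$, which can be arbitrarily large.

**Proposition 3.2 (Conditional PAC-Chernoff bound).** *For every finite $\Theta_0\subseteq\Theta$, partition $\mathcal P$ and $\gamma\in(0,1)$,*

$$\mathbb P\Big(\min_{\theta\in\Theta_0}\hat L(D,\theta)\le\epsilon\Big)\le\sum_{C\in\mathcal P}e^{-\gamma^2n\nu(C)/2}+\sum_{\theta\in\Theta_0}e^{-(1-\gamma)n\,\mathcal R_\theta(\epsilon/(1-\gamma)\mid\mathcal P)} .$$

A single partition certifies a lower bound on $\mathcal R$. The next result certifies upper bounds.

**Proposition 3.3.** *Let $\theta_j\in\Theta$ and $q_j$ satisfy $\mathbb E_{q_j}\ell_{\theta_j}\le\epsilon_0$ and $\mathrm{KL}(q_j\|\nu)\le r<\infty$. If $q_j(A)\to\nu(A)$ for every $A$ in an algebra generating the $\sigma$-field, then $\mathcal R(\epsilon)\le r$ for all $\epsilon>\epsilon_0$.*

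## 4. The Conditional Rate Function Determines the Size of Interpolating Classes

### 4.1 An Exact Law

> **Open Question 1.** Given any requirement on the models, how large must a class be in order to interpolate while meeting it?

The function $\mathcal R$ is non-increasing. Write $\mathcal R(\epsilon-)$ and $\mathcal R(\epsilon+)$ for its one-sided limits.

**Theorem 4.1.** *Under Assumption 1, for every $\delta\in(0,1)$,*

$$\lim_{n\to\infty}\frac{S(n,0,\delta)}n=\mathcal R(0).$$

*For every $\epsilon>0$,*

$$\mathcal R(\epsilon+)\le\liminf_{n\to\infty}\frac{S(n,\epsilon,\delta)}n\le\limsup_{n\to\infty}\frac{S(n,\epsilon,\delta)}n\le\mathcal R(\epsilon-).$$

*In particular, $S(n,\epsilon,\delta)/n\to\mathcal R(\epsilon)$ for all but countably many $\epsilon$.*

The limit does not depend on $\delta$, so it is a sharp threshold. Below it, every subclass fails with probability tending to one. Above it, some subclass succeeds with probability tending to one.

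The statement resembles the rate-distortion theorem, but the usual random-coding proof is unavailable. A codeword is here a single member of $\Theta$, and its predictions at different inputs cannot be chosen independently. We use partitions in place of independence. The datasets not yet interpolated determine a partition, and a model with a small rate conditioned on that partition must interpolate many of them.

> **Conditional Chernoff bounds are asymptotically the only obstruction to interpolating with a small class.**

### 4.2 Finite Samples

If $\Theta$ is a Glivenko–Cantelli class, then $\mathcal R(\epsilon)=\infty$ for $\epsilon<\inf_\theta L(\theta)$. Such a class can still interpolate over a long range of sample sizes. To describe that range, we limit the amount of conditioning.

A *test* is a measurable function $\varphi:\mathcal Z\to[0,1]$. Fix $\eta\in(0,1)$, and say that $q$ *passes* $\varphi$ if $|\mathbb E_q\varphi-\mathbb E_\nu\varphi|\le\eta$. With $\mathcal G$ ranging over sets of tests, define

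$$\mathcal R_{m,\eta}(\epsilon)=\sup_{|\mathcal G|\le e^m}\inf\{\mathrm{KL}(q\|\nu):\ \theta\in\Theta,\ \mathbb E_q\ell_\theta\le\epsilon,\ q\text{ passes every }\varphi\in\mathcal G\}.$$

**Theorem 4.2.** *Let the losses lie in $[0,1]$, and suppose that $\delta_n=e^{-2n\eta^2}<1/2$.*

*(a) If $m\le2n\eta^2-\ln8$, then $S(n,\epsilon,\tfrac12)\ge n\,\mathcal R_{m,\eta}(\epsilon)-\ln4$.*

*(b) If $\mathcal R_{m,\eta}(\epsilon)<r$ for $m=(2nr+4)/\eta$, then*

$$S(n,\epsilon+6\eta,\delta_n)\le\frac{nr+\ln2}{1-2\delta_n}.$$

Both bounds have leading constant one, and neither involves a dimension. For bounded $r$ and fixed $\eta$, the two values of $m$ differ by a constant factor. For large $r$, the order $nr$ in part (b) cannot be reduced.

**Proposition 4.3.** *Fix $\eta$ and $r\ge3$. For each $n$ there is a class with $\mathcal R_{nr/4,\eta}(0)\le r$ in which, with probability tending to one, every model has training loss above $1/2$.*

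The theorem also has an algorithmic form. Let $\mathcal A$ be a possibly randomized learner, with outputs in a standard Borel space on which the loss is jointly measurable. Its *leakage* is the mutual information $I(z_J;\mathcal A(D))$, where $J$ is a uniformly random training index.

**Corollary 4.4.** *Assume the setting of Theorem 4.2. Suppose that, on $N$ examples, $\mathcal A$ abstains with probability at most $\kappa\le1/2$ and otherwise returns a model in $\Theta$ with training loss at most $\epsilon$. If its leakage is at most $(1-\kappa)r$ and $N\ge(2nr+6)/\eta^3$, then*

$$S(n,\epsilon+6\eta,\delta_n)\le\frac{nr+2}{1-2\delta_n}.$$

Conversely, a learner that selects from $\Theta_0$ or abstains has leakage at most $\frac1n\ln(|\Theta_0|+1)$ on $n$ examples, by superadditivity of mutual information. The corollary places no bound on the total information $I(D;\mathcal A(D))$, which may be infinite.

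> **Up to a change of sample size and a small slack in the loss, the least model size per example equals the least leakage about one example.**

## 5. Double Descent as a Trade-off Between Size and Accuracy

> **Open Question 2.** How much accuracy and smoothness can an interpolator gain from additional parameters?

Let predictions lie in a finite set, with loss $c(y,a)\in[0,1]$. For $\tau$ at least the Bayes loss, let $\Theta_\tau$ contain all measurable predictors with expected loss at most $\tau$.

**Theorem 5.1.** *If the law of $x$ is non-atomic, the interpolation rate of $\Theta_\tau$ at training loss $\epsilon$ is*

$$\mathcal F(\epsilon,\tau)=\inf_{u,v}\ \mathbb E_\nu\,\mathrm{KL}\big(v(\cdot\mid x,y)\,\big\|\,u(\cdot\mid x)\big),$$

*where $u$ and $v$ range over probability kernels satisfying*

$$\mathbb E_\nu\sum_a v(a\mid x,y)\,c(y,a)\le\epsilon,\qquad \mathbb E_\nu\sum_a u(a\mid x)\,c(y,a)\le\tau .$$

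The kernel $v$ describes predictions on training points, and $u$ describes predictions on new points. The required size is the divergence between these two behaviours.

Now take the 0-1 loss and binary labels, obtained by flipping a target function independently with probability $\alpha\in(0,1/2)$. Given a budget of $r>0$ nats per example, we first minimize training error and then test error. That is, let $\epsilon_r$ be the least $\epsilon$ with $\mathcal F(\epsilon,1)\le r$, and let $\tau_r$ be the least $\tau$ with $\mathcal F(\epsilon_r,\tau)\le r$.

**Corollary 5.2.** *We have $\tau_r=\alpha+(1-2\alpha)t_r$, where $t_r$ is as follows.*

*(a) If $r\le H(\alpha)$, then $H(\epsilon_r)=H(\alpha)-r$ and $t_r=\dfrac{\alpha-\epsilon_r}{1-2\epsilon_r}$.*

*(b) If $r\ge H(\alpha)$, then $\epsilon_r=0$, and $t_r$ is the solution in $(0,\alpha]$ of*

$$\alpha\ln\frac1t+(1-\alpha)\ln\frac1{1-t}=r .$$

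*In this case, $e^{-r/\alpha}\le t_r\le e^{1-r/\alpha}$.*

*Thus $\tau_r$ increases to $2\alpha(1-\alpha)$ at $r=H(\alpha)$ and then decreases to $\alpha$. The rate function of a classifier with error $\tau_r$ is pointwise non-increasing in $r$ before this threshold and non-decreasing after it.*

Masegosa and Ortega (2025, Section 5) observed this fall and rise of the rate function in trained convolutional networks. Corollary 5.2 proves it along the optimal frontier. Part (b) also constrains every finite-precision architecture: interpolating with vanishing excess error requires a size superlinear in $n$. In this example, (1) only gives a bound of order $n$.

> **Past the interpolation threshold, the best attainable excess error decays exponentially in the model size per example.**

## 6. The Cost of Invariances

> **Open Question 3.** When do invariant architectures and data augmentation increase the size needed to interpolate?

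### 6.1 Invariant Architectures

An invariant predictor factors through a measurable map $\pi$ into a standard Borel space, such as the map sending an input to its orbit under a compact group.

**Corollary 6.1.** *In Theorem 5.1, suppose that $\pi(x)$ has a non-atomic law and that $y$ is independent of $x$ given $\pi(x)$. Restricting $\Theta_\tau$ to predictors that factor through $\pi$ leaves its interpolation rate unchanged.*

Under these conditions invariance costs no size to leading order, contrary to what (1) was taken to suggest.

### 6.2 Data Augmentation

In this subsection, labels are uniform on $\{\pm1\}$ and independent of $x$, and $\Theta$ contains all measurable classifiers. For a random transformation $g$, the augmented loss is $\ell_f(x,y)=\mathbb P_g(f(gx)\ne y)$. Fix $\epsilon\in(0,1/2)$. Without augmentation, Theorem 5.1 gives the rate $\ln2-H(\epsilon)$.

Let $\Phi$ be the standard normal distribution function, and put $b_\epsilon=\Phi^{-1}(1-\epsilon)$.

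**Theorem 6.2 (Additive noise).** *Let $x\sim\mathcal N(0,I_d)$ and $gx=x+\sigma\xi$ with $\xi\sim\mathcal N(0,I_d)$. Fix $\sigma>0$ and $\delta\in(0,1)$. If $n\to\infty$ and $d/n\to\infty$, then*

$$\tfrac12b_\epsilon^2\,\sigma^2-o(1)\ \le\ \frac{S(n,\epsilon,\delta)}n\ \le\ \tfrac12b_\epsilon^2\,(1+\sigma^2)+o(1).$$

*The lower bound holds for all $d$, and the upper bound is achieved by linear classifiers.*

Masegosa and Ortega also consider chains $g_T\circ\cdots\circ g_1$ of random transformations. For these, the cost depends on the group that the transformations generate.

Let $\Gamma$ be an infinite group generated by the support of a symmetric, finitely supported distribution $h$. Inputs are signals $x\in\mathbb R^\Gamma$ with independent standard Gaussian pixels, and $(gx)_\gamma=x_{g^{-1}\gamma}$. Let $\mathcal R^{(T)}$ be the interpolation rate when $g$ is a product of $T$ independent draws from $h$. Write $\rho$ for the norm of convolution by $h$ on $\ell^2(\Gamma)$, and $\mathfrak h=\lim_T\mathrm{Ent}(h^{*T})/T$ for the asymptotic Shannon entropy of the walk.

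**Theorem 6.3 (Composed transformations).** *If $\Gamma$ is amenable, then $\mathcal R^{(T)}(\epsilon)=\ln2-H(\epsilon)$ for every $T$. If $\Gamma$ is not amenable, then*

$$0<(1-2\epsilon)\ln\frac1\rho\ \le\ \liminf_{T\to\infty}\frac{\mathcal R^{(T)}(\epsilon)}T\ \le\ \limsup_{T\to\infty}\frac{\mathcal R^{(T)}(\epsilon)}T\ \le\ \Big(\frac12-\epsilon\Big)\mathfrak h .$$

Translations of an image, for which $\Gamma=\mathbb Z^2$, are therefore free. The number of distinct augmentations does not determine the cost, since amenable groups of exponential growth are also free.

> **For signals on a group, repeated augmentation forces over-parameterization exactly when the group is not amenable.**

## 7. Related Work

The starting point of this paper is inequality (1). Conditioning before a union bound already appears in Bubeck and Sellke (2023), who condition on label balance and on mixture components. Proposition 3.2 is a general form of that step. They also match their lower bound on the sphere, up to logarithms. Recent extensions treat stable classifiers (von Berg et al., 2026), log-concave inputs (Peter, 2026) and two-layer networks with unbounded weights (Shmalo, 2026). Each concerns a particular notion of robustness. We know of no earlier formula for the interpolation size of an arbitrary family.

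The closest exact results are the rate-distortion theorem (Shannon, 1959) and the theorem of Guo and Li (2026) on membership testing, which extends the bound of Carter et al. (1978). Guo and Li show that memory per key is a divergence between the output laws on keys and non-keys. Theorem 5.1 is a supervised analogue of their formula. Their setting allows arbitrary data structures, whereas Theorem 4.1 must find its models inside a prescribed family.

Ghosh and Belkin (2023) prove a trade-off between size, training loss and test loss for linear predictors. Manoj and Srebro (2023) study the shortest interpolating program, and Nikolaou (2026) separates the label noise that an interpolator stores from the noise that it expresses. Dirksen et al. (2026) study memorization by invariant convolutional networks. Brown et al. (2021) and Feldman et al. (2025) prove memorization lower bounds for specific learning problems. Leakage is a version of the individual-sample information of Bu et al. (2020).

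Our proofs borrow several classical ideas. The greedy construction is in the spirit of Feinstein (1954). Theorem 4.2(a) uses the argument of Csiszár (1984) for convex sets of measures. The Rademacher bound for relative-entropy balls in Lemma A.1 is as in Kakade et al. (2008).

## 8. Conclusions and Limitations

After conditioning, the rate function equals the model size per example needed to interpolate. Any requirement on the models can be priced by comparing the interpolation rates of two families. For test accuracy this gives a second descent, and for invariances it separates the free constraints from the costly ones.

### 8.1 Discussion of Limitations

The optimal subclass depends on $\nu$. It need not be efficiently computable or have the form of a standard network, and its size counts only the trainable bits. Section 5 describes what is attainable and does not show that gradient descent attains it. The finite-sample upper bound requires bounded losses and a slack in the training loss. We do not know whether the factor $r$ between the two sample sizes in Corollary 4.4 is necessary, and the exact slope in Theorem 6.3 remains open.

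## Appendix A. Theorems and Proofs

### A.1 The Conditional Rate Function

**Proof of Proposition 3.1.** Write $\ell=\ell_\theta$. Let $q_\lambda$ have density $e^{-\lambda\ell}/\mathbb E_\nu[e^{-\lambda\ell}\mid C]$ on each cell $C$. Every feasible $q$ of finite divergence satisfies

$$0\le\mathrm{KL}(q\|q_\lambda)=\mathrm{KL}(q\|\nu)+\lambda\mathbb E_q\ell+\psi(\lambda).$$

Hence $\mathrm{KL}(q\|\nu)\ge\mathcal R_\theta(\epsilon\mid\mathcal P)$. It remains to attain this value when it is finite.

If $L(\theta)\le\epsilon$, take $q=\nu$. Otherwise, let $m_C$ be the essential infimum of $\ell$ on $C$, and put $\bar m=\sum_C\nu(C)m_C$. The function $\lambda\mapsto\mathbb E_{q_\lambda}\ell$ is continuous, starts at $L(\theta)$ and tends to $\bar m$. If $\bar m<\epsilon$, it equals $\epsilon$ at some $\lambda$, and $q_\lambda$ attains the bound. If $\bar m\ge\epsilon$, write

$$-\lambda\epsilon-\psi(\lambda)=\lambda(\bar m-\epsilon)-\sum_C\nu(C)\ln\mathbb E_\nu\big[e^{-\lambda(\ell-m_C)}\mid C\big].$$

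A finite supremum forces $\bar m=\epsilon$, and it then equals $-\sum_C\nu(C)\ln\nu(\ell=m_C\mid C)$. Conditioning on $\{\ell=m_C\}$ within each cell attains this value. ∎

**Proof of Proposition 3.2.** Let $n_C$ be the number of examples in $C$. By the multiplicative Chernoff bound, the first sum bounds the probability that $n_C<(1-\gamma)n\nu(C)$ for some $C$.

Condition on the cell of every example, and suppose that this event does not occur. Since $\ln\mathbb E_\nu[e^{-\lambda\ell_\theta}\mid C]\le0$, the conditional probability of $\hat L(D,\theta)\le\epsilon$ is at most

$$\exp\Big(n\lambda\epsilon+\sum_Cn_C\ln\mathbb E_\nu[e^{-\lambda\ell_\theta}\mid C]\Big)\le\exp\big(n\lambda\epsilon+(1-\gamma)n\psi(\lambda)\big).$$

Optimize over $\lambda$ and sum over $\Theta_0$. ∎

**Proof of Proposition 3.3.** By (3), $q_j(E)\to0$ uniformly in $j$ as $\nu(E)\to0$. Approximation by sets in the algebra therefore gives $q_j(A)\to\nu(A)$ for every measurable $A$.

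Fix $\mathcal P$. Put $\tilde q_j=\sum_C\nu(C)\,q_j(\cdot\mid C)$ and $a_j=\max_C\nu(C)/q_j(C)$, so that $a_j\to1$. Then $\tilde q_j$ matches $\nu$ on $\mathcal P$ and has expected loss at most $a_j\epsilon_0$. By the chain rule, $\mathrm{KL}(\tilde q_j\|\nu)\le a_jr$. Apply Proposition 3.1. ∎

### A.2 The Size of Interpolating Classes

**Proof of Theorem 4.1.** For fixed $\mathcal P$ and $\gamma$, the first sum in Proposition 3.2 tends to zero. Taking the supremum over $\mathcal P$ gives

$$\liminf_n S(n,\epsilon,\delta)/n\ \ge\ (1-\gamma)\,\mathcal R\big(\epsilon/(1-\gamma)\big).$$

Letting $\gamma\to0$ proves both lower bounds.

For the upper bounds, let either $0\le\epsilon_0<\epsilon$ or $\epsilon_0=\epsilon=0$. Suppose that $\mathcal R(\epsilon_0)<r<r'<\infty$. We show that $S(n,\epsilon,\delta)\le nr'+\ln(4/\delta)$ for all large $n$.

By Proposition 3.1, each partition $\mathcal P$ has a pair $(\theta_{\mathcal P},q_{\mathcal P})$ such that $q_{\mathcal P}$ matches $\nu$ on $\mathcal P$ and

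$$\mathbb E_{q_{\mathcal P}}\ell_{\theta_{\mathcal P}}\le\epsilon_0,\qquad\mathrm{KL}(q_{\mathcal P}\|\nu)\le r .$$

*Step 1: a sample size that works for all partitions.* Let $W_{\mathcal P}=\ln(dq_{\mathcal P}/d\nu)$, and let $\Lambda_{\mathcal P}$ be the law of $(\ell_{\theta_{\mathcal P}},W_{\mathcal P})$ under $q_{\mathcal P}$. We have $q_{\mathcal P}(W_{\mathcal P}<-s)\le e^{-s}$. So the negative parts of the $W_{\mathcal P}$ are uniformly integrable, and the positive parts have mean at most $r+1$. The laws $\Lambda_{\mathcal P}$ are therefore tight.

Order partitions by refinement. By Prokhorov's theorem, the net $(\Lambda_{\mathcal P})$ has a weak cluster point $\Lambda$. By Fatou's lemma, its coordinates are integrable, with means at most $\epsilon_0$ and $r$. By the law of large numbers, for all large $n$ the open set

$$\Big\{(l_i,w_i)_{i\le n}:\ \sum_il_i<n\epsilon,\ \ \sum_iw_i<nr'\Big\}$$

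has $\Lambda^n$-probability greater than $1-\delta/4$. When $\epsilon=0$, we omit the first condition, since the loss then vanishes almost surely under every $q_{\mathcal P}$.

Fix such an $n$. By the portmanteau theorem, the same probability bound holds on a weak neighbourhood of $\Lambda$. Every partition has a refinement whose law lies in that neighbourhood. Thus, for every $\mathcal P$, there is a pair $(\theta,q)$ with $q$ matching $\nu$ on $\mathcal P$, with $\mathrm{KL}(q\|\nu)\le r$, and with

$$q^n(G)>1-\frac\delta4,\qquad G=\Big\{D:\ \hat L(D,\theta)\le\epsilon,\ \ \frac{dq^n}{d\nu^n}(D)\le e^{nr'}\Big\}. \tag{4}$$

*Step 2: greedy covering.* Start with the empty subclass. Let $U\subseteq\mathcal Z^n$ be the set of datasets on which no model chosen so far has training loss at most $\epsilon$. Stop if $\nu^n(U)\le\delta$.

Otherwise, choose $\zeta\in(0,\delta/4]$ with $(nr+\ln2)/\ln(1/\zeta)\le\delta/4$. Take a finite union $U'$ of measurable rectangles with $\nu^n(U\triangle U')\le\zeta$. Let $\mathcal P$ be generated by the sides of these rectangles, and take $(\theta,q)$ as in (4).

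Matching gives $q^n(U')=\nu^n(U')$, and (3) gives $q^n(U\triangle U')\le\delta/4$. Hence $q^n(U)>\delta/2$, and

$$\nu^n(U\cap G)\ \ge\ e^{-nr'}q^n(U\cap G)\ \ge\ \frac\delta4\,e^{-nr'}.$$

Adding $\theta$ removes $U\cap G$ from $U$. The procedure therefore stops after at most $(4/\delta)e^{nr'}$ additions. ∎

For finite samples, the following lemma replaces the approximation by rectangles.

**Lemma A.1.** *Let $V:\mathcal Z^n\to[0,1]$ be measurable and change by at most $1/n$ when one example is replaced. For every $r>0$ there is a set of at most $e^{(2nr+4)/\eta}$ tests such that every $q$ that passes them and has $\mathrm{KL}(q\|\nu)\le r$ satisfies*

$$\mathbb E_{q^n}V\ge\mathbb E_{\nu^n}V-3\eta .$$

**Proof.** For $\omega=(t,z_1,\dots,z_{t-1})$ with $1\le t\le n$, define

$$\varphi_\omega(z)=n\,\mathbb E\,V(z_1,\dots,z_{t-1},z,Z_{t+1},\dots,Z_n),$$

where the $Z_i$ are independent with law $\nu$. This function has oscillation at most one, so it becomes a test after subtracting a constant. Put $\Delta_q(\omega)=\mathbb E_\nu\varphi_\omega-\mathbb E_q\varphi_\omega\in[-1,1]$.

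Let $\Pi_q$ be the law of $\omega$ when $t$ is uniform and the prefix has law $q^{t-1}$. Replacing one coordinate at a time gives

$$\mathbb E_{\Pi_q}\Delta_q=\mathbb E_{\nu^n}V-\mathbb E_{q^n}V .$$

Call $q$ *bad* if $\mathrm{KL}(q\|\nu)\le r$ and this difference exceeds $3\eta$. For bad $q$ we have $\Pi_q(\Delta_q>2\eta)\ge\eta$ and $\mathrm{KL}(\Pi_q\|\Pi_\nu)\le nr/2$. By (3),

$$\Pi_\nu(\Delta_q>2\eta)\ \ge\ \beta:=\exp\big(-(nr/2+\ln2)/\eta\big). \tag{5}$$

Draw $\omega_1,\dots,\omega_M$ independently from $\Pi_\nu$, together with independent uniform signs $s_j$. All suprema below are over $\mathrm{KL}(q\|\nu)\le r$. They are measurable because $L^1(\nu)$ is separable.

Let $B(z)=\sum_js_j\big(\mathbb E_\nu\varphi_{\omega_j}-\varphi_{\omega_j}(z)\big)$. For $\lambda>0$, the Donsker–Varadhan and Jensen inequalities give

$$\mathbb E_s\sup_q\sum_js_j\Delta_q(\omega_j)\le\frac{r+\ln\mathbb E_s\mathbb E_\nu e^{\lambda B}}\lambda\le\frac r\lambda+\frac{\lambda M}2 .$$

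The optimal $\lambda$ gives $\sqrt{2rM}$. The ramp $\phi(a)=\min\{1,(a/\eta-1)_+\}$ is $1/\eta$-Lipschitz. By symmetrization and contraction,

$$\mathbb E\sup_q\Big[\mathbb E_{\Pi_\nu}\phi(\Delta_q)-\frac1M\sum_j\phi(\Delta_q(\omega_j))\Big]\le\frac2\eta\sqrt{\frac{2r}M}.$$

For $M=\lfloor8r/(\eta\beta)^2\rfloor+1$, the right side is less than $\beta$. Fix a draw for which the supremum is less than $\beta$. By (5), every bad $q$ has $\Delta_q(\omega_j)>\eta$ for some $j$, so it fails a test. Finally,

$$\ln M\le\ln8+r+2\ln\frac1\eta+\frac{nr+2\ln2}\eta\le\frac{2nr+4}\eta.\qquad∎$$

**Proof of Theorem 4.2.** (a) Fix a set $\mathcal G$ of at most $e^m$ tests. By Hoeffding's inequality, the empirical measure fails some test with probability at most $2e^{m-2n\eta^2}\le1/4$. Let $E_\theta$ be the event that it passes all of them and that $\hat L(D,\theta)\le\epsilon$. If $\Theta_0$ succeeds with probability at least $1/2$, then some $\theta\in\Theta_0$ has $\nu^n(E_\theta)\ge1/(4|\Theta_0|)$.

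Let $q$ be the expected empirical measure given $E_\theta$. It passes $\mathcal G$ and satisfies $\mathbb E_q\ell_\theta\le\epsilon$. By symmetry, it is also the common marginal of $\nu^n(\cdot\mid E_\theta)$. Superadditivity of relative entropy gives

$$n\,\mathrm{KL}(q\|\nu)\le\mathrm{KL}\big(\nu^n(\cdot\mid E_\theta)\,\|\,\nu^n\big)\le\ln(4|\Theta_0|).$$

Take the supremum over $\mathcal G$.

(b) If $\epsilon+6\eta\ge1$, one model suffices. Otherwise, build $\Theta_0$ greedily. Put $V(D)=\min_{\theta\in\Theta_0}\hat L(D,\theta)$, with $V\equiv1$ for the empty subclass, and stop when $\mathbb E_{\nu^n}V\le\epsilon+5\eta$.

Before stopping, apply the hypothesis to the tests of Lemma A.1. This gives a pair $(\theta,q)$ with

$$\mathrm{KL}(q\|\nu)\le r,\qquad\mathbb E_q\ell_\theta\le\epsilon,\qquad\mathbb E_{q^n}V>\epsilon+2\eta .$$

By the McDiarmid and Hoeffding inequalities, the event $E=\{\hat L(D,\theta)\le\epsilon+\eta<V(D)\}$ has $q^n(E)\ge1-2\delta_n$. By (3),

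$$\nu^n(E)\ge\exp\Big(-\frac{nr+\ln2}{1-2\delta_n}\Big).$$

Add $\theta$ to $\Theta_0$. The events $E$ from different steps are disjoint, which bounds the number of steps as claimed. At termination, McDiarmid's inequality gives $\nu^n(V>\epsilon+6\eta)\le\delta_n$. ∎

**Proof of Proposition 4.3.** Put $m=nr/4$ and $M=\lfloor e^{m+r}/\eta^2\rfloor+1$. On $[0,1]$ with Lebesgue measure, take independent events $A_1,\dots,A_M$ of probability $e^{-r}$. Model $j$ has loss $1-\mathbf 1_{A_j}$.

The distribution $q_j=\nu(\cdot\mid A_j)$ has divergence $r$ and gives model $j$ zero loss. The functions $dq_j/d\nu-1$ are orthogonal, with squared norms below $e^r$. By Bessel's inequality, each test rejects at most $e^r/\eta^2$ of the $q_j$. Thus $\mathcal R_{m,\eta}(0)\le r$.

The probability that some model has training loss at most $1/2$ is at most $M2^ne^{-nr/2}$. This tends to zero because $r/4>\ln2$. ∎

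**Proof of Corollary 4.4.** Let $m=(2nr+6)/\eta$, and fix at most $e^m$ tests. Let $Q$ be the conditional law of $z_J$ given the output. Then $\mathbb E\,\mathrm{KL}(Q\|\nu)$ is the leakage. Almost surely, when the output is a model $\theta$, we have $\mathbb E_Q\ell_\theta\le\epsilon$.

The measure $Q$ is a conditional expectation of the empirical measure. By conditional Jensen and Hoeffding's lemma, it fails a given test with probability at most $2e^{-2N\eta^2}\le2e^{-2m}$. So the learner returns a model and $Q$ passes all tests with probability at least

$$1-\kappa-2e^{-m}\ge(1-\kappa)(1-4e^{-m}).$$

Some such outcome has $\mathrm{KL}(Q\|\nu)\le r/(1-4e^{-m})$. Hence

$$\mathcal R_{m,\eta}(\epsilon)\le r(1+8e^{-m})<r+1/n .$$

Apply Theorem 4.2(b) with $r+1/n$ in place of $r$. ∎

### A.3 Double Descent

We use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Let $\mu$ be a finite non-atomic measure, $u$ a probability kernel into a finite set, and $\phi_j(x,a)$ finitely many bounded measurable functions. Then some measurable $f$ satisfies, for all $j$,

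$$\int\phi_j(x,f(x))\,d\mu=\int\sum_au(a\mid x)\,\phi_j(x,a)\,d\mu .$$

**Proof of Theorem 5.1.** Fix a partition $\mathcal P$ and feasible kernels $u,v$ of finite cost. Put $w(x,y,a)=v(a\mid x,y)/u(a\mid x)$, with $w=0$ where $u=0$.

Split the input space into countably many pieces, on each of which the positive entries of $u$ are bounded away from zero. On each piece, apply the theorem above to the conditional expectations given $x$ of the bounded functions

$$c,\qquad wc,\qquad w\ln w,\qquad w\mathbf 1_C\quad(C\in\mathcal P).$$

These functions are uniformly bounded below, so the resulting identities can be summed over the pieces. We obtain a predictor $f$ with $L(f)\le\tau$. The measure $dq=w(x,y,f(x))\,d\nu$ matches $\nu$ on $\mathcal P$, has $\mathbb E_q\ell_f\le\epsilon$, and has divergence $\mathbb E_\nu\mathrm{KL}(v\|u)$. By Proposition 3.1, $\mathcal R(\epsilon)\le\mathcal F(\epsilon,\tau)$.

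Conversely, suppose that $\mathcal R(\epsilon)<r$. For each $\mathcal P$, choose a pair $(f_{\mathcal P},q_{\mathcal P})$ feasible in Proposition 3.1 with divergence at most $r$. Set

$$u_{\mathcal P}(a\mid x)=\mathbf 1\{f_{\mathcal P}(x)=a\},\qquad v_{\mathcal P}=u_{\mathcal P}\,\frac{dq_{\mathcal P}}{d\nu}.$$

These functions are uniformly integrable by (3). By the Dunford–Pettis theorem, a subnet converges weakly in $L^1(\nu)$ to some $(u,v)$.

The limit $u$ is a probability kernel depending only on $x$. For each measurable $A$ we eventually have $q_{\mathcal P}(A)=\nu(A)$, so $\sum_av(a\mid x,y)=1$ almost surely. Both loss constraints pass to the limit because $c$ is bounded. Along the net,

$$\sum_a\int v_{\mathcal P}\ln\frac{v_{\mathcal P}}{u_{\mathcal P}}\,d\nu=\mathrm{KL}(q_{\mathcal P}\|\nu)\le r .$$

Relative entropy is jointly lower semicontinuous under setwise convergence. Hence $\mathcal F(\epsilon,\tau)\le r$. ∎

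**Proof of Corollary 5.2.** Let $A$ indicate a flipped label, and let $B$ indicate that the prediction differs from the target function. Under $u$, the variable $B$ is independent of $A$ and has some mean $t$. The test error is then $\alpha+(1-2\alpha)t$. Under $v$, let $B$ have mean $\bar t$. The training error is $\mathbb P_v(A\ne B)$. Data processing gives

$$\mathbb E_\nu\mathrm{KL}(v\|u)\ge I_v(A;B)+\mathrm{kl}(\bar t\,\|\,t),$$

with equality when neither law of $B$ given $(x,A)$ depends on $x$.

If the training error is at most $\epsilon\le\alpha$, then

$$I_v(A;B)=H(\alpha)-\mathrm{Ent}(A\oplus B\mid B)\ge H(\alpha)-H(\epsilon).$$

Equality holds exactly when $A\oplus B$ is Bernoulli$(\epsilon)$ and independent of $B$. Such a joint law exists and has $\bar t=(\alpha-\epsilon)/(1-2\epsilon)$. Attaining the minimum cost also forces $t=\bar t$. This proves (a).

At zero training error we have $B=A$, so the least cost is $\alpha\ln\frac1t+(1-\alpha)\ln\frac1{1-t}$. On $(0,\alpha]$, this decreases from infinity to $H(\alpha)$, and its second term lies in $[0,\alpha]$. This proves (b).

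A classifier with error $L\le1/2$ has rate function $\mathrm{kl}(L-a\,\|\,L)$ for $a\le L$, and infinity for $a>L$. For $a<L$, the derivative in $L$ is

$$\frac a{L(1-L)}-\int_{L-a}^L\frac{ds}{s(1-s)}\le0 .$$

The last assertion follows. ∎

### A.4 Invariances

**Proof of Corollary 6.1.** Restricting the family cannot lower $\mathcal R$. For the other direction, replace feasible kernels $u,v$ by their conditional expectations given $(\pi(x),y)$. By conditional independence, the new $u$ depends only on $\pi(x)$. Both losses are unchanged, and joint convexity shows that the cost does not increase.

Now repeat the first half of the proof of Theorem 5.1, conditioning on $\pi(x)$ in place of $x$. The resulting predictor factors through $\pi$. ∎

In the remaining proofs, $\mathcal P_y$ is the partition by label. If $q$ matches $\nu$ on $\mathcal P_y$, we write $q_\pm$ for the law of $x$ given $y=\pm1$.

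**Proof of Theorem 6.2.** *Lower bound.* Let $q$ match $\nu$ on $\mathcal P_y$, with divergence $r$ and $\mathbb E_q\ell_f\le\epsilon$. Talagrand's inequality (1996) states that $W_2^2(P,\mathcal N(0,I_d))\le2\,\mathrm{KL}(P\|\mathcal N(0,I_d))$ for every $P$. With the triangle inequality, it gives a coupling of $x_+\sim q_+$ and $x_-\sim q_-$ such that $\mathbb E\|x_+-x_-\|^2\le8r$.

The least average error in distinguishing $\mathcal N(x_+,\sigma^2I_d)$ from $\mathcal N(x_-,\sigma^2I_d)$ is $\Phi(-\|x_+-x_-\|/2\sigma)$. Since $s\mapsto\Phi(-\sqrt s)$ is convex and decreasing, we obtain $\epsilon\ge\Phi(-\sqrt{2r}/\sigma)$. Thus

$$\mathcal R_f(\epsilon\mid\mathcal P_y)\ge\tfrac12b_\epsilon^2\sigma^2$$

for all $f$, all $d$ and all $\epsilon<1/2$. Apply Proposition 3.2 and let $\gamma\to0$.

*Upper bound.* Fix $\epsilon_0\in(0,\epsilon)$. Put $\eta=(\epsilon-\epsilon_0)/6$ and $\mu=b_{\epsilon_0}\sqrt{1+\sigma^2}$. For a unit vector $w$, let $q_w$ draw $y$ uniformly and then $x\sim\mathcal N(y\mu w,I_d)$. Its divergence from $\nu$ is $\mu^2/2$, and the classifier $\mathrm{sign}\langle w,\cdot\rangle$ has expected augmented loss $\epsilon_0$ under it.

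Let $w,w'$ be independent and uniform on the sphere. The mixture $\mathbb E_wq_w$ has $\chi^2$-divergence $\mathbb E e^{\mu^2\langle w,w'\rangle}-1$ from $\nu$, which tends to zero as $d\to\infty$. For each test $\varphi$, the map $w\mapsto\mathbb E_{q_w}\varphi$ is $\mu/2$-Lipschitz by Pinsker's inequality. By concentration on the sphere, for large $d$ the measure $q_w$ fails $\varphi$ with probability at most $2e^{-c_0d\eta^2/\mu^2}$, where $c_0>0$ is absolute.

Fix $r>\mu^2/2$. Then $m=(2nr+4)/\eta=o(d)$, so a union bound gives $\mathcal R_{m,\eta}(\epsilon_0)\le\mu^2/2<r$ for the linear classifiers. Apply Theorem 4.2(b), and then let $r\downarrow\mu^2/2$ and $\epsilon_0\uparrow\epsilon$. ∎

**Proof of Theorem 6.3.** We use three classical facts.

- **Følner's criterion.** If $\Gamma$ is amenable, there are finite sets $F$ with $|gF\triangle F|/|F|$ arbitrarily small, simultaneously for all $g$ in any given finite set.
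- **Kesten (1959).** We have $\rho<1$ if and only if $\Gamma$ is not amenable.
- **Derriennic (1980); Kaimanovich and Vershik (1983).** There are finite sets $B_T$ with $h^{*T}(B_T)\to1$ and $\ln|B_T|\le\mathfrak hT+o(T)$.

Fix a sequence $(\gamma_j)$ of distinct elements of $\Gamma$.

*Amenable groups.* Under $\nu$, the event $f(gx)\ne y$ has probability $1/2$. Under a feasible $q$, it has probability at most $\epsilon$. Data processing gives $\mathcal R^{(T)}(\epsilon)\ge\ln2-H(\epsilon)$.

For the reverse inequality, fix $\epsilon_0\in(0,\epsilon)$ and $s\in(0,\epsilon-\epsilon_0)$. Put

$$f_j(x)=\mathrm{sign}\sum_{\gamma\in F\gamma_j}x_\gamma .$$

The Gaussian sums defining $f_j(x)$ and $f_j(gx)$ have correlation $|F\cap g^{-1}F|/|F|$. We can therefore choose $F$ so that $\mathbb P(f_j(gx)\ne f_j(x))\le s$ for all $j$ and all $g$ in the support of $h^{*T}$.

Let $q_j$ keep the law of $x$ and set $y=f_j(x)$, flipped independently with probability $\epsilon_0$. Its divergence is $\ln2-H(\epsilon_0)$, and the expected loss of $f_j$ is at most $\epsilon_0+s$. The sets $F\gamma_j$ eventually avoid every finite set. So $q_j$ eventually agrees with $\nu$ on each event determined by $y$ and finitely many pixels. Apply Proposition 3.3 and let $\epsilon_0\uparrow\epsilon$.

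*Non-amenable groups: lower bound.* Let $K\phi(x)=\mathbb E_{g\sim h}\phi(gx)$. The group permutes the non-constant products of Hermite polynomials, and the stabilizers are finite. The span of each orbit is therefore a subrepresentation of $\ell^2(\Gamma)$. It follows that $K$ has norm at most $\rho$ on mean-zero functions in $L^2$.

For a classifier $f$, put $\phi=K^T\mathbf 1_{\{f=1\}}$, so that $\mathrm{Var}_\nu(\phi)\le\rho^{2T}/4$. For $s\in(0,\frac12-\epsilon)$, the event $E=\{|\phi-\mathbb E_\nu\phi|>s\}$ has $\nu(E)\le\rho^{2T}/(4s^2)$. If $q$ matches $\nu$ on $\mathcal P_y$ and $\mathbb E_q\ell_f\le\epsilon$, then

$$1-2\epsilon\le\mathbb E_{q_+}\phi-\mathbb E_{q_-}\phi\le2s+q_+(E)+q_-(E)=2s+2q(E).$$

By (3) and Proposition 3.1,

$$\mathcal R^{(T)}(\epsilon)\ge\Big(\frac12-\epsilon-s\Big)\Big(2T\ln\frac1\rho+\ln(4s^2)\Big)-\ln2 .$$

Divide by $T$, let $T\to\infty$, and then let $s\to0$.

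*Non-amenable groups: upper bound.* Fix $s\in(0,\epsilon/2)$, and take $T$ so large that $h^{*T}(B_T)\ge1-s$. Choose a level $a$ that a pixel exceeds with probability $s/|B_T|$. Let $f_j(x)=1$ exactly when some pixel in $B_T\gamma_j$ exceeds $a$.

Define $q_j$ as follows. The label is uniform. If $y=-1$, the input has its original law. If $y=1$, then with probability $w=1-2\epsilon+4s$ the pixel $x_{\gamma_j}$ is conditioned to exceed $a$, and otherwise the input has its original law.

On negative labels, the expected loss is at most $s$ by a union bound. If $x_{\gamma_j}>a$ and $g\in B_T$, then $(gx)_{g\gamma_j}>a$, so $f_j(gx)=1$. On positive labels, the expected loss is therefore at most $1-w+s$. The overall expected loss is at most $\epsilon-s$.

By convexity, $\mathrm{KL}(q_j\|\nu)\le\frac w2\ln(|B_T|/s)$. As before, $q_j$ eventually agrees with $\nu$ on each cylinder event. Proposition 3.3 gives

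$$\mathcal R^{(T)}(\epsilon)\le\Big(\frac12-\epsilon+2s\Big)\ln\frac{|B_T|}s .$$

Divide by $T$, let $T\to\infty$, and then let $s\to0$. ∎
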